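# The Limit Law of the Posterior Number of Change-Points in Two-Parameter Exponential Families

Claude

*Autonomous unpublished manuscript*

Segmentation by marginal likelihood defines a posterior distribution over all sets of change-points. We determine how many change-points this posterior contains when the segments follow a two-parameter exponential family, such as the normal family with unknown mean and variance. The true signal has a fixed number of segments, with lengths proportional to the sample size $n$. The prior weight of a new segment is small, because changes are rare a priori or the segment prior is diffuse. We find an explicit critical length $\xi$, determined by the ratio of the prior density to the Jeffreys density. Suppose that $n=\xi^{t+o(1)}$ with $0<t<1$, and that every jump exceeds $n^{-1/2}$ by a power of $n$. Then the posterior replaces each true change by a cluster of change-points and contains no others. The cluster sizes are asymptotically independent, and a jump of size $\xi^{-v/2}$ receives a number of extra change-points with generating function $\cos^2(\pi v/2)/\cos^2(\pi v\sqrt z/2)$. In particular, the posterior is consistent for jumps of fixed size. If $t>1$, the number of change-points is $n\xi^{-1+o(1)}$. The proofs reduce the sum over segmentations to the Kosterlitz–Thouless flow equations.

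KEY WORDS: Change-points; Choice of prior; Derrida–Retaux equation; Marginal likelihood; Posterior limit law; Product partition model.

## 1. INTRODUCTION

Fluorescence traces of single molecules and copy number profiles along a chromosome are commonly modeled as step functions observed with noise. The noise level often changes together with the signal, so each segment carries two unknown parameters. The number of steps has a direct scientific meaning: it counts reaction events or chromosomal aberrations. An analysis should therefore report this number and say how uncertain it is.

Frequentist methods select the number with a penalty or a multiscale test (Yao 1988; Zhang and Siegmund 2007; Frick, Munk, and Sieling 2014). For changes in a mean, the optimal detection and localization rates are known (Verzelen et al. 2023).

Bayesian methods give the segments independent parameters and integrate them out (Yao 1984; Barry and Hartigan 1992). The posterior can then be computed by recursion (Fearnhead 2006; Lai and Xing 2011). Du, Kao, and Kou (2016) give every set of change-points the same prior probability and use the posterior mode. They show by experiment that the number of fitted steps depends strongly on the spread of the segment prior. They leave open how to quantify the variability of the result. The posterior itself is the natural tool for that task, provided that one knows how it behaves.

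Existing theory mainly gives sufficient conditions for the posterior to concentrate. Lian (2010) proves consistency for the number of change-points when this number is bounded a priori. Guha and Datta (2021) obtain consistency results for regression models. Martin and Shen (2017) use a prior that charges a power of $n$ for each change, and show that the posterior number of segments is at most a multiple of the true number. Fearnhead and Fryzlewicz (2024) note that the criterion of Du, Kao, and Kou favors change-points that lie close together. We know of no published result that locates the exact point at which concentration fails in the two-parameter model, or that gives a limit law for the number of change-points in that range.

This article provides both, under the conditions listed in Section 3.

1. We find the critical sample size $\xi$ in closed form. For jumps of fixed size, prior odds per change of order $(\log n)^{-2}$ suffice for consistency, and we determine the sharp constant.
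2. Below the critical size we find the limit of the posterior number of change-points. For jumps that shrink as a power of $n$, the limit is nondegenerate and does not depend on the data, even though each jump is easy to detect.
3. Above the critical size we show that false change-points occur at rate $\xi^{-1+o(1)}$ per observation.
4. The results cover the uniform prior on sets of change-points with a diffuse conjugate normal prior, including empirical Bayes hyperparameters.

Several tools come from other subjects. Equation (S.6) below and its exponential solutions appear in the toy model of depinning of Derrida and Retaux (2014); see also Tang and Chaté (2001) and Hu, Mallein, and Pain (2020). The resulting differential equations are those of Kosterlitz (1974). Joining favorable blocks by long segments is a standard device for pinning models (e.g., Alexander and Zygouras 2010). Evaluating a truncated mean under a size-biased law is standard for branching processes (Lyons, Pemantle, and Peres 1995). Our task is to show that these equations exactly govern the change-point posterior, which has no built-in hierarchical structure.

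Section 2 sets up the model, and Section 3 states the results. Section 4 applies them to the choice of prior, and Section 5 concludes. All proofs are in Section 6.

## 2. THE MARGINAL LIKELIHOOD POSTERIOR

### 2.1 Basic Notations

The observations $x_1,\dots,x_n$ are independent. Their densities belong to a family

$$f(x|\theta)=\exp\{\theta\cdot g(x)-\Psi(\theta)\},\qquad \theta\in\Theta\subset\mathbb R^2 .$$

The Fisher information is $\mathcal I(\theta)=\nabla^2\Psi(\theta)$, and $\mathrm{KL}(\vartheta,\theta)=E_\vartheta\log\{f(x|\vartheta)/f(x|\theta)\}$. Intervals $(a,b]$ are sets of integers. The letter $\pi$ always denotes the number.

The true change-points are $0=\tau_0^0<\tau^0_1<\dots<\tau^0_{m_0}=n$. The parameter equals $\theta_j$ on $J_j=(\tau_{j-1}^0,\tau_j^0]$, with $\theta_j\ne\theta_{j+1}$. Both $\tau_j^0$ and $\theta_j$ may depend on $n$. We put

$$s_j=\big\lceil|\theta_{j+1}-\theta_j|^{-2}\big\rceil ,$$

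which is the scale on which the $j$th change can be located.

### 2.2 The Posterior and the Critical Length

Give a segmentation with $m$ segments prior probability proportional to $\lambda^m$, and give its segments independent parameters with a common prior. Let $\Pi$ be $\lambda$ times that prior. The posterior of the set of change-points $\boldsymbol\tau$ is

$$P(\boldsymbol\tau|\boldsymbol x)\ \propto\ \prod_{j=1}^m\int\prod_{i\in(\tau_{j-1},\tau_j]}f(x_i|\theta)\,\Pi(d\theta). \tag{2.1}$$

Neither the number nor the lengths of the segments are restricted. Independent changes with probability $p$ per site correspond to $\lambda=p/(1-p)$. The uniform prior of Du, Kao, and Kou corresponds to $\lambda=1$.

We consider measures $\Pi=\Pi_\epsilon$ whose density is approximately $\epsilon\,\omega(\theta)$ for a small $\epsilon$. Define the *critical length*

$$\xi(\theta)=\exp\left\{\left(\frac{\pi\sqrt{\det\mathcal I(\theta)}}{4\,\epsilon\,\omega(\theta)}\right)^{1/2}\right\}. \tag{2.2}$$

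It does not depend on the parameterization. We write $\xi_j=\xi(\theta_j)$ and $\xi_*=\min_j\xi_j$.

## 3. ASYMPTOTIC STUDY OF THE POSTERIOR

We first explain informally why two parameters are special. In homogeneous data, Laplace's method gives a segment of length $h$ a Bayes factor of about

$$\frac{2\pi\epsilon\,\omega}{\sqrt{\det\mathcal I}}\cdot\frac1h\cdot e^{\chi_2^2/2}.$$

The sum of $1/h$ diverges logarithmically, and so does the mean of $e^{\chi^2_2/2}$. One extra segment therefore has total weight of order $\epsilon\log^2n$ per site. This weight comes evenly from all logarithmic scales of length and of deviation. Each end of the extra segment can in turn carry shorter segments, and so on. When $\epsilon\log^2n$ is of order one, every generation matters.

We use the following regularity conditions.

1. The family is minimal, and its natural parameter space $\Theta\subset\mathbb R^2$ is open.
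2. For $0<\epsilon\le1$, $\Pi_\epsilon$ has density $\epsilon\,\omega_\epsilon$. As $\epsilon\to0$, $\omega_\epsilon$ converges locally uniformly to a continuous positive function $\omega$.
3. For some $\theta^\circ\in\Theta$ and $C<\infty$,
$$\Pi_\epsilon(\Theta)\le C,\qquad\int\left\{\frac{1+|\theta|}{1+\mathrm{KL}(\theta^\circ,\theta)}\right\}^{3/2}\Pi_\epsilon(d\theta)\le C\epsilon .$$
4. The number $m_0\ge1$ is fixed, $\liminf|J_j|/n>0$, and each $\theta_j$ converges to a point of $\Theta$.
5. For $1\le j<m_0$, $s_j=n^{\alpha_j+o(1)}$ with $0\le\alpha_j<1$.

The ratio in the third condition is bounded. Conditions 2 and 3 therefore hold for $\lambda=\epsilon$ and any fixed continuous positive prior density. Section 4 verifies them in an example with $\lambda=1$. The fifth condition includes fixed jumps, for which $\alpha_j=0$, and shrinking jumps that remain easy to detect.

The limits involve the coefficients defined by

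$$\sec^2\!\Big(\frac{\pi\sqrt z}2\Big)=\sum_{k\ge0}c_kz^k,\qquad c_k=\frac{8(2k+1)}{\pi^2}\sum_{i\ge0}\frac1{(2i+1)^{2k+2}}. \tag{3.1}$$

The second formula follows from the partial fraction expansion of $\sec^2$. It gives $c_0=1$ and $8(2k+1)/\pi^2\le c_k\le2k+1$.

The three lemmas concern homogeneous data. They assume conditions 1–3, with iid observations from $f(\cdot|\theta_0)$ and $\xi=\xi(\theta_0)$. They hold uniformly for $\theta_0$ in a compact subset of $\Theta$. Put

$$B(I)=\int\prod_{i\in I}\frac{f(x_i|\theta)}{f(x_i|\theta_0)}\,\Pi_\epsilon(d\theta).$$

A *chain* is a sequence of abutting nonempty intervals $I_1,\dots,I_k$, called its segments. Its *span* is their union, and its *weight* is $\prod_iB(I_i)$. Let $G_k(A)$ be the total weight of the chains with $k$ segments contained in the interval $A$, and let $G=\sum_{k\ge1}G_k$.

**Lemma 3.1.** Let $\epsilon\to0$ and $|A|=\xi^{t+o(1)}$ with $0\le t\le2$. For each $k\ge1$,

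$$G_k(A)/|A|\xrightarrow{P}c_kt^{2k}.$$

**Lemma 3.2.** Fix $0<t<1$. There are constants $C$ and $\rho<1$, and a property of chains called *tameness* that depends only on the data in the span, such that the following hold for small $\epsilon$.

(a) The tame chains with $k$ segments that start at a given point have expected total weight at most $C\rho^k$. The same holds for those that end at a given point.

(b) If $|A|\le\xi^t$, all chains in $A$ are tame with probability at least $1-\xi^{-4}$.

**Lemma 3.3.** Fix $0<\eta<1$. For small $\epsilon$ there is an integer $N\le\xi^{1+\eta}$ such that

$$P\{G((0,N])\ge N\log^3\xi\}\ge1/2 .$$

The limits in Lemma 3.1 are summable exactly when $t<1$. The other two lemmas show that chains of unbounded length change their behavior at the same point. They lead to the two main results.

**Theorem 3.1.** Assume conditions 1–5. Let $\epsilon=\epsilon_n$ be such that $\log n/\log\xi_j\to t_j\in(0,1)$ for every $j$, and put $v_j=\alpha_jt_j$. Take any $H_n\to\infty$ with $H_n\le\log n$.

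For integers $k_1,\dots,k_{m_0-1}\ge0$, let $\mathcal T(\boldsymbol k)$ be the set of segmentations that have exactly $1+k_j$ change-points within distance $H_ns_j$ of $\tau_j^0$, for each $j$, and no other change-points. Then

$$P\{\mathcal T(\boldsymbol k)\,|\,\boldsymbol x\}\ \xrightarrow{P}\ \prod_{j=1}^{m_0-1}c_{k_j}v_j^{2k_j}\cos^2\!\Big(\frac{\pi v_j}2\Big). \tag{3.2}$$

These limits sum to one. Hence the posterior law of $m-m_0$ converges in total variation, in probability, to the law with generating function

$$\prod_{j=1}^{m_0-1}\frac{\cos^2(\pi v_j/2)}{\cos^2(\pi v_j\sqrt z/2)}. \tag{3.3}$$

**Theorem 3.2.** Assume conditions 1–4. For each $\eta>0$ there is $\epsilon_0>0$ such that, if $\epsilon_n\le\epsilon_0$ and $n\ge\xi_*^{1+\eta}$ for all large $n$, then

$$P\big\{n\,\xi_*^{-1-\eta}\le m\le n\,\xi_*^{-1+\eta}\ \big|\ \boldsymbol x\big\}\xrightarrow{P}1 .$$

The sequence $\epsilon_n$ may be constant.

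Together the theorems give a sharp threshold. Suppose that the jumps are fixed and $\log n/\log\xi_*\to t\in(0,\infty)$. If $t<1$, the posterior concentrates on the true number of change-points, with location errors of order one. If $t>1$, it concentrates on segmentations with $n^{1-1/t+o(1)}$ change-points.

Both results allow estimated hyperparameters.

**Corollary 3.1.** Let $\hat\Pi_\epsilon$ depend on the data. Suppose that for every $\delta>0$ there are nonrandom families $\Pi^\pm_\epsilon$ satisfying conditions 2 and 3 such that:

- $\omega^-\le\omega\le\omega^+\le(1+\delta)\omega^-$ at the limit of each $\theta_j$;
- with probability tending to one, $\Pi^-_\epsilon\le\hat\Pi_\epsilon\le\Pi^+_\epsilon$ for all $\epsilon$.

Then Theorems 3.1 and 3.2 hold for the posterior based on $\hat\Pi_\epsilon$.

*Remark 1.* In Theorem 3.1 the posterior probability of the true number tends to $\prod_j\cos^2(\pi v_j/2)$. A prior can thus be consistent for pure noise and for fixed jumps, yet overcount smaller jumps that it detects with certainty. With one true change, the most probable value of $m$ is asymptotically correct if $v_1<2/\pi$ and too large if $v_1>2/\pi$. This follows from $c_1=\pi^2/4$ and $c_k\le2k+1$.

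## 4. THE CHOICE OF PRIOR DISTRIBUTION

To first order, the prior acts only through $\xi$. Table 1 shows the limit law of the number of extra change-points at one true change. It depends on $v=\lim\log s_j/\log\xi_j$.

*Table 1. Limiting posterior law of the number of extra change-points at one change*

| $v$ | $P(0)$ | $P(1)$ | $P(2)$ | Mean, $(\pi v/2)\tan(\pi v/2)$ |
|---|---|---|---|---|
| 0.25 | 0.854 | 0.132 | 0.014 | 0.163 |
| 0.50 | 0.500 | 0.308 | 0.127 | 0.785 |
| 0.75 | 0.146 | 0.203 | 0.188 | 2.844 |

Two guidelines follow. To avoid false change-points away from the true ones, $\log\xi_*$ should exceed $\log n$ by a fixed factor. To count small jumps reliably, that factor should be large. With a factor of ten, each change is reported singly with limiting probability at least $\cos^2(\pi/20)>0.975$.

*Normal data.* Take $\lambda=1$ and the conjugate prior used by Du, Kao, and Kou:

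$$\sigma^2\sim\text{scaled Inv-}\chi^2(\nu_0,\sigma_0^2),\qquad\mu|\sigma^2\sim N(\mu_0,\sigma^2/\kappa_0).$$

Set $\epsilon=\sqrt{\kappa_0}$ and hold the other hyperparameters fixed. Conditions 1 and 2 are immediate. Let $\theta^\circ$ correspond to $N(0,1)$. The ratio in condition 3 is then at most

$$C\{(1+\mu^2/\sigma^2)^{-1}+(1+|\mu|)^{-1}\}.$$

The conditional prior density of $\mu$ is at most $\epsilon/\sigma$. The integral over $\mu$ is therefore at most $C\epsilon(1+\sigma^{-1})$. Since $\sigma^{-1}$ has a finite prior mean, condition 3 holds. Formula (2.2) becomes

$$(\log\xi)^2=\frac{\pi^{3/2}\,\Gamma(\nu_0/2)}{4\sqrt{\kappa_0}}\,\frac{e^r}{r^{\nu_0/2}},\qquad r=\frac{\nu_0\sigma_0^2}{2\sigma^2}. \tag{4.1}$$

Under the uniform prior on sets of change-points, the transition thus occurs at $\kappa_0\asymp(\log n)^{-4}$.

*Remark 2.* Suppose that $\mu_0$ and $\sigma_0^2$ are estimated and converge in probability, the latter to a positive limit. Corollary 3.1 then applies, with the limits substituted in (4.1). For $\Pi^\pm_\epsilon$, take the supremum and infimum of the prior densities over a small neighborhood of the limits. The bounds above hold for these envelopes as well.

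## 5. CONCLUSION

For two-parameter exponential families and priors of small weight, one explicit length governs the posterior number of change-points. Below it, the posterior has the limit law (3.3). Above it, that length gives the average spacing of the false change-points on a logarithmic scale.

The results concern the posterior distribution, and we make no claim about the single most probable segmentation. They do not cover the boundary $t=1$ or a growing number of true changes. The expansion parameter is $1/\log\xi$, so convergence may be slow. In particular, (4.1) need not be accurate for a moderate value such as $\kappa_0=1/2$.

## 6. SUPPLEMENTARY MATERIALS: PROOFS

The constants $c,C>0$ may change from line to line and do not depend on $\epsilon$ or $n$. Sections 6.1–6.5 concern homogeneous data, with limits taken as $\epsilon\to0$.

### 6.1 Preliminary Estimates

Translate the parameter so that $\theta_0=0$, and put

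$$T=\log\xi,\qquad\beta=\pi^2/2,\qquad\psi(\theta)=\mathrm{KL}(0,\theta),\qquad Q(\theta)=\tfrac12\theta^\top\mathcal I(0)\theta .$$

Note that $\epsilon\asymp T^{-2}$. With $S(I)=\sum_{i\in I}\{g(x_i)-Eg(x_i)\}$, the likelihood ratio on $I$ is

$$R_\theta(I)=\exp\{\theta\cdot S(I)-|I|\psi(\theta)\},$$

and $B(I)=\int R_\theta(I)\,\Pi(d\theta)$. Convexity and smoothness give

$$\psi(\theta)\ge c|\theta|\min(|\theta|,1),\qquad\psi(\theta)=Q(\theta)+O(|\theta|^3)\ \text{ near }0. \tag{S.1}$$

The maximal form of Bernstein's inequality gives, with the maximum taken over subintervals,

$$P\Big\{\max_{J\subset I}|S(J)|>\sqrt{y|I|}+y\Big\}\le Ce^{-cy}. \tag{S.2}$$

By (2.2) and the area of an ellipse, if $y/h\to0$ then

$$\Pi\{\theta:hQ(\theta)\le y\}=(1+o(1))\,\frac{\beta y}{hT^2}. \tag{S.3}$$

Moving $\theta^\circ$ within a compact set changes $\mathrm{KL}(\theta^\circ,\theta)$ by $O(1+|\theta|)$. By (S.1), condition 3 therefore holds with $\psi$ in place of $\mathrm{KL}(\theta^\circ,\cdot)$. Consequently

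$$\int e^{-h\psi/8}\,d\Pi\le C\epsilon/h\qquad(h\ge1). \tag{S.4}$$

Near zero this is a Gaussian integral. Elsewhere, use $e^{-h\psi/8}\le Ch^{-1}(1+\psi)^{-3/2}$.

Call $I$ *$y$-moderate* if $|S(I)|\le\sqrt{y|I|}+y$.

**Lemma S.1.** Let $h=|I|$.

(a) If $|\theta|\le c$, then $B(I)\ge c(\epsilon/h)R_\theta(I)$. In particular, $B(I)\ge c\epsilon/h$ for all data.

(b) If $|S(I)|\le ch$, then $R_\theta(I)\le\exp\{C|S(I)|^2/h-h\psi(\theta)/2\}$ for all $\theta$. Hence $B(I)\le C(\epsilon/h)e^{C|S(I)|^2/h}$.

(c) For $y\ge1$ and $L\ge1$,

$$\sum_{h\le L}E\big[B((0,h]);\ (0,h]\text{ is }y\text{-moderate}\big]\le Cy\{\epsilon\log(2L)+\epsilon^{2/3}\}.$$

*Proof.* For (a), integrate over $\theta+z$ with $|z|\le ch^{-1/2}$. There $R_{\theta+z}R_{\theta-z}\ge cR_\theta^2$, so $R_{\theta+z}+R_{\theta-z}\ge cR_\theta$. Part (b) follows from (S.1) and (S.4).

For (c), call $(h,\theta)$ exceptional if $|\theta|(\sqrt{yh}+y)>h\psi(\theta)/2$. For the other pairs, moderation gives $R_\theta\le e^{-h\psi/2}$, and (S.4) applies. For exceptional pairs use $ER_\theta=1$.

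Fix a large constant $C_1$. If $h\ge C_1y$, an exceptional pair has $|\theta|^2\le Cy/h$, and such $\theta$ have mass at most $C\epsilon y/h$. For a given $\theta$, the number of exceptional $h<C_1y$ is at most

$$Cy\min\{1,|\theta|/\psi\}\le Cy\,\frac{1+|\theta|}{1+\psi}.$$

By Hölder's inequality and condition 3, this integrates to at most $Cy\epsilon^{2/3}$. ∎

From now on *moderate* means $C_0T$-moderate. By (S.2), we can choose $C_0$ so that all subintervals of a given interval of length at most $\xi^3$ are moderate with probability at least $1-\xi^{-5}$. Disjoint intervals are independent, so part (c) gives

$$E\left[\begin{array}{c}\text{total weight of the chains from a given point}\\ \text{with }k\text{ moderate segments of length}\le\xi^3\end{array}\right]\le C^k. \tag{S.5}$$

### 6.2 A Volume Calculation

The weight of a chain is an integral over one parameter $\theta_i$ per segment. Attach to $(I_i,\theta_i)$ the *marks*

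$$v_i=\frac{\log|I_i|}T,\qquad u_i=\frac{|I_i|\,Q(\theta_i)}T .$$

In Sections 6.2 and 6.3, $v_i$ always denotes such a mark. By (S.3), summing over the length and integrating against $\Pi$ induces a measure on the marks that converges to $\beta\,dv\,du$ on compact subsets of $\{v>0,u\ge0\}$.

For a sequence of marks with distinct $v_i$, define its *level* $w$ recursively. The empty sequence has level zero. Otherwise let $(v_*,u_*)$ be the mark with the largest $v_i$. Let $w_L$ and $w_R$ be the levels of the subsequences to its left and right, and set

$$w=\max(w_L,v_*)+\max(w_R,v_*)-v_*+u_* .$$

For each ordering of the $v_i$, the level is a Lipschitz function of the marks. It is at least $\max_i(v_i+u_i)$, and each set $\{w=t\}$ has volume zero. We will see that $\xi^w$ is the amount of data needed for chains with these marks to attain their mean weight.

**Lemma S.2.** $\beta^k\,\mathrm{Vol}\{(v_i,u_i)_{i\le k}\in(0,\infty)^{2k}:w\le t\}=c_kt^{2k}$.

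*Proof.* For $v,y\ge0$, let $M_k(v,y)$ be the volume of $\{\max_iv_i\le v,\ w\le v+y\}$, with $M_0=1$. Fix the position and the value $v'$ of the largest $v_i$. The constraint becomes

$$(w_L-v')_++(w_R-v')_++u_*\le v+y-v'.$$

Since $(y-a-b)_+=\int_0^y1\{a\le y'\}\,1\{b\le y-y'\}\,dy'$ for $a,b\ge0$, we obtain

$$M_k(v,y)=\sum_{i+j=k-1}\int_0^v(M_i*M_j)(v',v+y-v')\,dv'.$$

Here $*$ is convolution on the half-line in the second variable. Thus $M=\sum_k(\beta z)^kM_k$ is the unique formal power series in $z$ that solves

$$(\partial_v-\partial_y)M=\beta z\,M*M,\qquad M(0,y)=1. \tag{S.6}$$

The function $a(v)e^{b(v)y}$ solves (S.6) if

$$a'=ab,\qquad b'=\beta za,\qquad a(0)=1,\quad b(0)=0.$$

These are the Kosterlitz–Thouless equations. Their solution is

$$a=\sec^2(\pi v\sqrt z/2),\qquad b=\pi\sqrt z\tan(\pi v\sqrt z/2),$$

and both functions are analytic in $z$ near zero. Set $v=t$ and $y=0$, and compare coefficients. ∎

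### 6.3 Proof of Lemma 3.1

**Upper bound.** Call an interval $I$ *$(k,t')$-heavy* if $G_1(I)+\dots+G_k(I)>\xi^{t'}$. By (S.5) and Markov's inequality,

$$P\{A\text{ is }(k,t')\text{-heavy}\}\le\xi^{-5}+C_k|A|\xi^{-t'}\qquad(|A|\le\xi^3). \tag{S.7}$$

**Lemma S.3.** Fix $k\ge1$ and $t'>0$. Consider the chains from a given point that have $k$ moderate segments of length at most $\xi^3$ and whose span is not $(k,t')$-heavy. Their expected total weight is at most $c_kt'^{2k}+o(1)$.

*Proof.* Fix a small $\gamma>0$. By Lemma S.1(c), terms with some $v_i<\gamma$ contribute $O(\gamma)+o(1)$.

If $v_i\ge\gamma$ and $u_i$ exceeds a large constant $U$, the pair is not exceptional in the sense of that proof. Then $R_{\theta_i}(I_i)\le e^{-cT}e^{-|I_i|\psi(\theta_i)/4}$, and these terms contribute $o(1)$.

For the remaining terms, change measure to the law $\tilde P$ under which the data in $I_i$ have parameter $\theta_i$. The expectation is at most the integral of $\tilde P(\text{the span is not heavy})$ over the lengths and parameters. Terms with $|v_i-v_j|<\gamma$ for some $i\ne j$ contribute $O(\gamma)$. By Lemma S.2, terms with $w\le t'+\gamma$ contribute at most $c_k(t'+\gamma)^{2k}+o(1)$.

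It now suffices to prove the following claim, uniformly over marks with $v_i\ge\gamma$, $u_i\le U$ and $|v_i-v_j|\ge\gamma$:

> Under $\tilde P$, the span contains a family of chains, all with the same number of segments (between 1 and $k$), whose total weight is at least $\xi^{w-o_P(1)}$.

We use induction on $k$. Let $I_*$ be the longest segment, with length $h$ and parameter $\theta_*$. If $w_L>v_*$, take the family supplied by the part of the chain to the left of $I_*$. Otherwise take the first $\lfloor h/T^4\rfloor$ points of $I_*$, each regarded as an empty chain of weight one. In either case the total weight is at least $\xi^{\max(w_L,v_*)-o_P(1)}$. Do the same on the right.

Join a left chain ending at $a$ to a right chain starting at $b$ by the segment $(a,b]$. We have $|\theta_*|\le C\sqrt{T/h}$, and the other original segments have length at most $h\xi^{-\gamma}$. Kolmogorov's inequality under $\tilde P$ gives, uniformly in $a$ and $b$,

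$$|S((a,b])-S(I_*)|=O_P(\sqrt h/T^2),\qquad |b-a-h|=O(h/T^4).$$

It follows that

$$\log R_{\theta_*}((a,b])=\log R_{\theta_*}(I_*)+o_P(1)=u_*T+o_P(T).$$

By Lemma S.1(a), $B((a,b])\ge\xi^{u_*-v_*-o_P(1)}$. Multiplying the three weights proves the claim. Finally let $\gamma\to0$. ∎

For $t'>t$, the interval $A$ is not $(k,t')$-heavy with probability tending to one, by (S.7). On that event none of its subintervals is heavy. Hence there are events $\mathcal E$ with probability tending to one such that

$$E[G_k(A)/|A|;\ \mathcal E]\le c_kt'^{2k}+o(1). \tag{S.8}$$

**A joining construction.** This construction is used here and in Section 6.5. Cut the line into blocks $A_i$ of length $L\ge\xi^\gamma$, with $\gamma>0$ fixed. A block is *regular* if $\max_{J\subset A_i}|S(J)|\le T\sqrt L$. By (S.2), this fails with probability at most $Ce^{-cT^2}$.

Let $\Gamma$ be the gap between blocks $i<j$, and suppose that its length $h$ is at least $LT^4$. Let $\sqrt T\le y\le CT$ and $D\subset\{\theta:hQ(\theta)\le y\}$. Define

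$$U_{ij}=\int_DR_\theta(\Gamma)\,1\{\log R_\theta(\Gamma)\le y+y^{2/3}\}\,\Pi(d\theta).$$

Under the parameter $\theta\in D$, $\log R_\theta(\Gamma)$ has mean at most $y+o(1)$ and variance $O(y)$. Together with (S.3), this gives

$$EU_{ij}=(1-o(1))\Pi(D),\qquad U_{ij}\le h^{-1}e^{y+y^{2/3}}. \tag{S.9}$$

If both blocks are regular, extending $\Gamma$ into them changes $\log R_\theta$ by at most $CT^{-1/2}$ for $\theta\in D$. So any chain in $A_i$ can be joined to any chain in $A_j$ by a segment whose weight, restricted to $\theta\in D$, is at least $(1-o(1))U_{ij}$. The variable $U_{ij}$ is independent of both blocks.

**Lower bound.** Let $\mathcal B$ be an open cube of marks with half-width $\gamma$. Suppose that its center $(v_i,u_i)_{i\le k}$ satisfies $v_i>5\gamma$, $u_i>\gamma$ and $|v_i-v_j|>5\gamma$ for $i\neq j$. Let $w$ be the level of the center. Write $G_{\mathcal B}$ for the part of $G_k$ with marks in $\mathcal B$. For $k=0$, put $G_{\mathcal B}(A)=|A|$ and $|\mathcal B|=1$.

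We claim the following. If $|A|=\xi^{v+o(1)}$ with $v>\max_iv_i+2\gamma$, there is a function $Y$ of the data in $A$ such that

$$0\le Y\le G_{\mathcal B}(A),\qquad Y\le\xi^{\max(v,w)+C_k\gamma},\qquad EY=(1-o(1))\beta^k|\mathcal B|\,|A|. \tag{S.10}$$

For $k=0$, take $Y=|A|$. For $k\ge1$, split the cube at $(v_*,u_*)$ and use blocks of length $L=\lceil\xi^{v_*-2\gamma}\rceil$. Let $Y_i$ and $Y_i'$ be the variables that induction supplies in block $i$ for the left and right parts. Set them to zero on irregular blocks, which changes their means negligibly.

Among $p=\lceil\xi^{4\gamma}\rceil$ consecutive blocks, consider the pairs whose gap satisfies $\xi^{v_*-\gamma}<h<\xi^{v_*+\gamma}-2L$. For each such pair take $y=(u_*+\gamma)T$ and

$$D=\{\theta:\ hQ(\theta)>(u_*-\gamma)T,\ \ (h+2L)Q(\theta)<(u_*+\gamma)T\}.$$

The joined chains are distinct and have marks in $\mathcal B$. Their total weight is therefore at least

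$$X=(1-o(1))\sum_{i<j}Y_iU_{ij}Y_j',$$

where the prefactor is nonrandom.

By (S.3), $\Pi(D)\sim2\gamma\beta/(hT)$. The sum of $1/h$ over the pairs is asymptotic to $2\gamma Tp/L$. Independence and (S.9) now give

$$EX\sim\beta^k|\mathcal B|\,pL,\qquad X\le\xi^{w+C_k\gamma}.$$

The second bound uses the recursion that defines $w$.

Let $X'$ be the sum of the copies of $X$ on consecutive disjoint intervals of length $pL$ in $A$. Since $pL=o(|A|)$,

$$X'\le G_{\mathcal B}(A),\qquad EX'\sim\beta^k|\mathcal B|\,|A|,\qquad\mathrm{var}\,X'\le\xi^{w+C_k\gamma}EX'. \tag{S.11}$$

Take $Y=\min(X',b)$ with $b=\xi^{\max(v,w)+(C_k+1)\gamma}$. The inequality $EY\ge EX'-E(X'^2)/b$ proves (S.10), after enlarging $C_k$.

Now let $v=t$. If $w+C_k\gamma<t$, with $C_k\ge 2$, then (S.11) and Chebyshev's inequality give $G_{\mathcal B}(A)/|A|\ge\beta^k|\mathcal B|-o_P(1)$. As $\gamma\to0$, finitely many disjoint cubes of this kind exhaust the volume of $\{w<t\}$. Lemma S.2 yields

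$$G_k(A)/|A|\ge c_kt^{2k}-o_P(1).$$

This is trivially true for $t=0$ as well. Combining it with (S.8) and letting $t'\downarrow t$ proves convergence in probability. ∎

### 6.4 Proof of Lemma 3.2

Choose $t'\in(t,1)$, and then $k_0$ with $c_{k_0}t'^{2k_0}<1/4$. In this proof, heavy means $(k_0,t')$-heavy.

By (S.7), $A$ is heavy with probability at most $\xi^{-c}$. Scan $A$ from the left, restarting whenever the interval since the last restart becomes heavy. The restarts are stopping times, and any interval containing a heavy interval is heavy. So $A$ contains $j_0$ disjoint heavy intervals with probability at most $\xi^{-cj_0}$. Fix $j_0\ge5/c$.

Call a chain tame if its segments are moderate and of length at most $\xi$, and its span does not contain $j_0$ disjoint heavy intervals. Part (b) follows.

For (a), divide the chain into $q=\lfloor k/k_0\rfloor$ groups of $k_0$ segments and a remainder. Fewer than $j_0$ groups have a heavy span. Sum successively over the groups, using independence. A group whose span is not heavy contributes a factor at most $1/2$, by Lemma S.3. Each other group, and the remainder, contributes at most $C^{k_0}$, by (S.5). The expected weight is at most

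$$\sum_{j<j_0}\binom qjC^{k_0(j+1)}2^{-(q-j)}\le C'\rho^k$$

for some $\rho<1$. ∎

### 6.5 Proof of Lemma 3.3

Say that $(L,r)$ is *attained* if $P\{G((0,L])\ge rL\}\ge1/2$. We first show that, for $L\ge\xi$ and $\sqrt T\le y\le T$,

$$(L,r)\text{ attained}\quad\Longrightarrow\quad\big(L\lceil e^y\rceil^5,\ c_*(y/T)^2r^2\big)\text{ attained}, \tag{S.12}$$

where $c_*\in(0,1)$ is a constant.

Apply the joining construction to $p=\lceil e^y\rceil$ blocks of length $L$. Put $Y_i=rL$ if $A_i$ is regular and $G(A_i)\ge rL$, and put $Y_i=0$ otherwise. Then $EY_i\ge rL/3$. Use the pairs with $\sqrt p\,L\le h\le pL/2$, and take $D=\{hQ\le y\}$.

The joining segment is the only one longer than $L$, so the joined chains are distinct. Thus $X=\frac12\sum Y_iU_{ij}Y_j$ is at most $G((0,pL])$. The sum of $1/h$ over the pairs is of order $py/L$. By (S.3) and (S.9),

$$EX\ge2c_*(y/T)^2r^2pL,\qquad X\le r^2Lp^3 .$$

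A sum of $p^4$ independent copies of $X$ has variance at most $CT^2/p^2=o(1)$ times its squared mean. This proves (S.12).

Now set $L_0=\lceil\xi^{1+\eta/3}\rceil$. Since $c_k(1+\eta/3)^{2k}\to\infty$, Lemma 3.1 shows that $(L_0,r_0)$ is attained for any fixed $r_0$ when $\epsilon$ is small. Iterate (S.12) with $y_i=2^{-i}\eta T/24$, obtaining pairs $(L_i,r_i)$.

The quantities $z_i=c_*(y_i/T)^2r_i/4$ satisfy $z_{i+1}=z_i^2$. Choose $r_0$ so that $z_0\ge2$. Then $r_i\ge z_i\ge2^{2^i}$, which exceeds $T^3$ at some step with $2^i\le C\log T$. Up to that step $y_i\ge\sqrt T$, so (S.12) applies throughout. The final length is at most $L_0\exp(6\sum_iy_i)\le\xi^{1+\eta}$. ∎

### 6.6 Proof of Theorem 3.1

Let $W(\boldsymbol\tau)$ be the right side of (2.1) divided by the true density of the data, and let $Z=\sum_{\boldsymbol\tau}W(\boldsymbol\tau)$. A subscript $j$ on $B$, $R$, $S$, $\psi$ or a chain weight $W$ means that $\theta_j$ is the reference parameter. In this section $\log\xi_j\asymp\log n$ and $\epsilon\asymp(\log n)^{-2}$.

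Let $\Lambda_j(a)$ be the likelihood ratio for moving the $j$th true change to $a$, with the parameters unchanged. For fixed $H$, the maximum of $|\log\Lambda_j(a)|$ over $|a-\tau_j^0|\le Hs_j$ is $O_P(1)$. A move of this size has bounded Kullback–Leibler divergence in both directions. The two laws are therefore mutually contiguous.

Summing over segmentations with $m_0$ segments and using Lemma S.1(a), we get

$$\frac{Z_0}{Z}=O_P(1),\qquad\text{where }Z_0=\Big(\frac\epsilon n\Big)^{m_0}\prod_{j=1}^{m_0-1}s_j. \tag{S.13}$$

**Step 1: Segments that cross a true change.** Fix $j$, and write $\tau=\tau_j^0$, $s=s_j$ and $\Delta=|\theta_{j+1}-\theta_j|$. Let $c'$ be a small constant and $H$ a large one. By the Hájek–Rényi inequality, with probability at least $1-C/H$,

$$|S_j((\tau-h,\tau])|\le c'\Delta h,\qquad|S_{j+1}((\tau,\tau+h])|\le c'\Delta h$$

for all $h\ge Hs$ that keep the interval inside its true segment. We work on this event, for every $j$, in Steps 1–3.

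By (S.1), on such an interval the log-likelihood ratio is at most $-h\psi/2$ if $\theta$ is at distance at least $\Delta/2$ from the reference parameter. Otherwise it is at most $c'\Delta^2h/2$. For $Hs\le d\le b$, this gives

$$\begin{aligned}
R_{j,\theta}((\tau-d,\tau])&\le e^{-cd/s}&&\text{if }|\theta-\theta_{j+1}|\le\Delta/2,\\
R_{j,\theta}((\tau-d,\tau])\,R_{j+1,\theta}((\tau,\tau+b])&\le e^{-cd/s-b\psi_{j+1}(\theta)/8}&&\text{if }|\theta-\theta_{j+1}|\ge\Delta/2.
\end{aligned}\tag{S.14}$$

Integrate, using (S.4) and Lemma S.1(a). We obtain

$$\begin{aligned}
\Lambda_j(\tau-d)&\le e^{-cd/s},\\
\Lambda_j(\tau-d)\,B_{j+1}((\tau-d,\tau+b])&\le Ce^{-cd/s}B_{j+1}((\tau,\tau+b]).
\end{aligned}\tag{S.15}$$

The mirror images of these inequalities also hold.

**Step 2: A first reduction.** For a segmentation, let the *anchor* $a_j$ be its endpoint nearest to $\tau_j^0$, with ties broken to the left. Put $d_j=|a_j-\tau_j^0|$, $a_0=0$ and $a_{m_0}=n$. We show that segmentations with $m>\log^2n$, or with $d_j>s_j\lceil\log^2n\rceil$ for some $j$, are negligible.

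Every segmentation consists of fewer than $m_0$ segments that cross true changes and at most one chain inside each $J_j$. There are at most $n^{2m_0}$ choices of crossing segments. Their factors in $W$ have bounded means. With probability tending to one, all these factors are at most $n^3$.

If a segment covers $(\tau^0_j-d,\tau^0_j+d]$ with $d=s_j\lceil\log^2n\rceil$, its factor is at most $n^3e^{-c\log^2n}$. To see this, apply the second line of (S.14) and its mirror image with $b=d$, and use Markov's inequality for the rest of the segment.

By Lemma 3.2, all chains in $J_j$ are tame with probability tending to one. The tame ones with at least $k$ segments have expected total weight at most $Cn\rho^k$. The excluded segmentations thus have total weight at most $n^Ce^{-c\log^2n}=o(Z_0)$, outside an event of vanishing probability.

**Step 3: Reduction to clusters.** For a remaining segmentation, let $\mathcal C_j$ be its chain on $(a_{j-1},a_j]$. Then

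$$W(\boldsymbol\tau)=\prod_{j=1}^{m_0-1}\Lambda_j(a_j)\prod_{j=1}^{m_0}W_j(\mathcal C_j).$$

The longest segment $I$ of $\mathcal C_j$ has length at least $cn/m$. Apply (S.2) on overlapping windows of dyadic lengths. This gives

$$|S_j(J)|^2\le C|J|\{O_P(1)+\log(n/|J|)\},$$

uniformly over $J\subset J_j$ with $|J|\ge n/\log^3n$. The parts of $I$ outside $J_j$ add $O_P(\max_i\sqrt{s_i}\log^2n)$ to $S_j(I)$, which is negligible by condition 5. Lemma S.1(b) yields

$$B_j(I)\le K_n\,m^C\epsilon/n, \tag{S.16}$$

where $K_n=O_P(1)$ does not depend on $H$.

Remove the longest segment from each $\mathcal C_j$. What remains is a possibly empty *side chain* on each side of each anchor. If $d_j>Hs_j$, use (S.15) to replace $\Lambda_j(a_j)$ by $Ce^{-cd_j/s_j}$, shortening a side segment that crosses $\tau_j^0$ so that it stops there. The requirement $b\ge d$ holds because the anchor is the nearest endpoint.

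Every side chain with reference parameter $\theta_j$ now lies in $J_j$ extended by $Hs_{j-1}$ and $Hs_j$. By Lemma 3.2(b) and contiguity, all such chains are tame with probability tending to one.

Let $\Sigma_j(k)$ be a sum over the position of $a_j$ and over pairs of tame side chains with $k$ segments in total. Each term is the product of the two chain weights and the anchor factor. The anchor factor is $\Lambda_j(a_j)$ if $d_j\le Hs_j$, and $e^{-cd_j/s_j}$ otherwise. For $j=0$ and $j=m_0$ there is one side chain and no anchor factor, and we set $s_j=1$. By (S.16), the total remaining weight is at most

$$CK_n^{m_0}\Big(\frac\epsilon n\Big)^{m_0}\prod_{j=0}^{m_0}\ \sum_{k\ge0}(1+k)^C\,\Sigma_j(k). \tag{S.17}$$

The side chains of $a_j$ lie in $J_j\cup J_{j+1}$. When $d_j>Hs_j$, they use independent homogeneous data. When $d_j\le Hs_j$, the same is true after the change of measure by $\Lambda_j(a_j)$. Lemma 3.2(a) gives

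$$E\Sigma_j(k)\le CHs_j(k+1)\rho^k,$$

and the terms with $d_j>Hs_j$ contribute at most $Ce^{-cH}s_j(k+1)\rho^k$.

Compare (S.17) with (S.13), and use Markov's inequality. First choose $H$ large, using $H^{m_0}e^{-cH}\to0$. Then choose $k_1$ large. With probability arbitrarily close to one, all but an arbitrarily small posterior mass has $d_j\le Hs_j$ and at most $k_1$ side segments at every anchor.

We next discard side chains that contain a segment of length at least $s_j/\log n$. Fix $\eta>0$. Counting from the anchor, such a chain has a first segment of length at least $s_jn^{-\eta}$. Its nearer endpoint is within $(H+1)s_j$ of $\tau_j^0$.

At each dyadic length, the intervals of this kind are covered by $O(Hn^\eta)$ windows of comparable length. By (S.2) and contiguity, they are all $C\eta\log n$-moderate with probability tending to one. Impose this restriction on that segment, and repeat the expectation calculation using Lemma S.1(c) and (S.5). These chains contribute at most $C(H,k_1)\eta s_j$ to the mean of $\Sigma_j(k)$. Since $\eta$ is arbitrary, their contribution to $\Sigma_j(k)$ is $o_P(s_j)$. At $a_0$ and $a_{m_0}$, this removes every nonempty side chain.

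Put $N_j=(\tau_j^0-2Hs_j,\tau_j^0+2Hs_j]$. Let $\mathcal M$ be the class of segmentations consisting of $m_0$ long segments separated by *clusters*. The $j$th cluster is either a single point of $N_j$ or a chain in $N_j$ with at most $k_1$ segments. We have shown that, for large $H$, $k_1$ and $n$, the posterior mass of $\mathcal M$ is arbitrarily close to one with probability arbitrarily close to one.

**Step 4: The weight of a cluster.** For the $j$th long segment $I$, we have $B_j(I)/B_j(J_j)\to1$ in probability, uniformly over $\mathcal M$. Indeed, by Lemma S.1(b), parameters with $|\theta-\theta_j|>\log n/\sqrt n$ contribute $o_P(\epsilon/n)$ to both integrals. For the other parameters, the logarithms of the two integrands differ by $O_P(\max_i\sqrt{s_i/n}\,\log n)=o_P(1)$.

Let $b_j$ be the left endpoint of the $j$th cluster. Uniformly over $\mathcal M$,

$$W(\boldsymbol\tau)=(1+o_P(1))\prod_{j=1}^{m_0}B_j(J_j)\prod_{j=1}^{m_0-1}\Lambda_j(b_j)\,W_{j+1}(\text{cluster }j). \tag{S.18}$$

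We claim that, for fixed $k\ge1$,

$$\frac{\sum_{\text{clusters with }k\text{ segments}}\Lambda_j(b_j)\,W_{j+1}(\text{cluster})}{\sum_{b\in N_j}\Lambda_j(b)}\ \xrightarrow{P}\ c_kv_j^{2k}. \tag{S.19}$$

By contiguity, Lemma 3.1 applies inside $N_j$ with reference parameter $\theta_{j+1}$. If $\alpha_j=0$, it gives $G_k(N_j)=o_P(s_j)$, and (S.19) follows.

If $\alpha_j>0$, then $\theta_j$ and $\theta_{j+1}$ have the same limit, so $|N_j|=\xi_{j+1}^{v_j+o(1)}$. Divide $N_j$ into $q$ nearly equal intervals. Lemma 3.1 gives the same limit $c_kv_j^{2k}$ on each of them and on $N_j$. Chains not contained in a single piece therefore have total weight $o_P(s_j)$.

On each piece, $\log\Lambda_j$ has drift $O(H/q)$. By (S.2), its largest oscillation within a piece tends to zero in probability as first $n\to\infty$ and then $q\to\infty$. This proves (S.19).

By (S.18) and (S.19), conditionally on $\mathcal M$ the cluster sizes have limiting probabilities proportional to $\prod_jc_{k_j}v_j^{2k_j}$. Let $k_1\to\infty$ and then $H\to\infty$, and normalize with (3.1). This proves (3.2). Convergence in total variation follows because the limits sum to one. ∎

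### 6.7 Proof of Theorem 3.2

We may assume $\eta<1$. Put $\zeta=\eta/3$ and $T=\log\xi_*$, and define $W$ and $Z$ as in Section 6.6. Each segment factor in $W$ has mean $\Pi(\Theta)\le C$. Since $n\ge\xi_*^{1+\eta}$, we have $\epsilon\ge c/\log^2n$ and $n\xi_*^{-1-2\zeta}\ge n^c$.

**Lower bound on $m$.** Take a true segment $J$ with critical length $\xi_*$. Lemma 3.3 supplies a length $N\le\xi_*^{1+\zeta}$. Place windows of length $N$ in $J$, separated from each other and from its ends by gaps of length at least $N$.

The windows are independent. With probability tending to one, at least $\nu=\lceil|J|/(5N)\rceil$ of them have $G\ge NT^3$. Choose a chain in each of $\nu$ such windows, and fill the rest of $J$ with $\nu+1$ segments.

By Lemma S.1(a) and the arithmetic–geometric mean inequality, the filling segments have joint weight at least $(c\epsilon/N)^{\nu+1}$. Leave the other true segments whole. Since $\epsilon T^3\asymp T$, for small $\epsilon_0$ we obtain

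$$\log Z\ge\nu-C\log n\ge c\,n\,\xi_*^{-1-\zeta}.$$

Let $m_1=n\xi_*^{-1-2\zeta}$. The segmentations with at most $m_1$ segments have expected total weight at most

$$\sum_{m\le m_1}\binom nmC^m\le e^{CTm_1}.$$

For small $\epsilon_0$, the exponent is less than half the lower bound on $\log Z$. Markov's inequality gives $P(m\le m_1|\boldsymbol x)\to0$ in probability.

**Upper bound on $m$.** Let primes refer to the measure $\Pi'=(1+\zeta)\Pi$. Its critical lengths satisfy $\log\xi_j'=(1+\zeta)^{-1/2}\log\xi_j$. Put $N=\lfloor\xi_*^{1-\zeta}\rfloor$. Since $(1-\zeta)\sqrt{1+\zeta}<1$, Lemma 3.2 applies under $\Pi'$ to homogeneous intervals $A$ of length at most $2N$.

The tame chains in $A$ have expected weight at most $CN$, and $EG'(A)\le e^{CN}$. On the event that all chains are tame, apply Jensen's inequality to the concave function $\log^2(e+\cdot)$. On its complement, apply the Cauchy–Schwarz inequality. This gives

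$$E\log^2\{1+G'(A)\}\le CT^2+CN^2(\xi_j')^{-2}\le CT^2. \tag{S.20}$$

Cut each true segment into blocks of length $N$, the last possibly shorter. Call a fitted segment *special* if it is longer than $N$ or crosses a true change. Assign every other segment to the block containing its first observation.

The segments assigned to block $i$ form a chain in the interval $A_i$ made of that block and the next one, if any, in the same true segment. Hence

$$Z'\le Z'_{\rm sp}\prod_i\{1+G'(A_i)\},$$

where $Z'_{\rm sp}$ is the total weight of all collections of disjoint special intervals.

Such a collection has at most $p=\lceil n/N\rceil+m_0$ members. Therefore $EZ'_{\rm sp}\le C^p(en/p)^{2p}\le e^{CTn/N}$. The variables $G'(A_i)$ are 1-dependent, and their number tends to infinity. By (S.20) and the Markov and Chebyshev inequalities,

$$\log Z'\le CTn/N$$

with probability tending to one.

Lemma S.1(a) gives $Z\ge n^{-C}$. With $m_2=n\xi_*^{-1+2\zeta}$,

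$$P(m\ge m_2|\boldsymbol x)\le(1+\zeta)^{-m_2}\,Z'/Z .$$

For small $\epsilon_0$, the right side tends to zero in probability. ∎

### 6.8 Proof of Corollary 3.1

All weights are increasing in $\Pi$. With probability tending to one, $W^-\le\hat W\le W^+$ for every segmentation. On this event the posteriors under $\hat\Pi$ and $\Pi^-$ differ in total variation by at most $1-Z^-/Z^+$.

In the setting of Theorem 3.1, take $\delta$ small enough that both envelopes satisfy its assumptions. Step 4 of its proof shows that $B_j^-(J_j)/B_j^+(J_j)$ converges to the value of $\omega^-/\omega^+$ at the limit of $\theta_j$. By (S.18) and (S.19), $Z^-/Z^+$ converges to the product of these ratios times

$$\prod_j\frac{\cos^2(\pi v_j^+/2)}{\cos^2(\pi v_j^-/2)}.$$

As $\delta\to0$, this limit tends to one and $v_j^\pm\to v_j$. This proves the first assertion.

For Theorem 3.2, use $\Pi^-$ in the lower bounds on $Z$. Use $\Pi^+$ in the upper bounds on $Z'$ and on the weight of $\{m\le m_1\}$. The logarithms of the critical lengths change by a factor $1+O(\delta)$, which is absorbed by taking $\delta$ much smaller than $\eta$. ∎
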